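\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}
\def\eps{\varepsilon}

\begin{document}
\begin{center}
{\Large \bf Near-feasible stability in a job market\\[1mm]
in polylogarithmically many rounds}\\[8mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a job market with quotas, bounded integer salaries and arbitrary
strictly increasing valuations. Suppose that a firm has at most $d$
candidates, a pair has at most $N$ salary levels, and the quotas of the firms
add up to $Q$. We give a deterministic process of offers and replies which
stops after $O(\eps^{-4}\log^7(2dN))$ rounds. Its outcome is exactly pairwise
stable once the quotas of the firms are changed by at most $\eps Q$ in total.
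Truncated deferred acceptance gives this guarantee in $O(dN/\eps)$ rounds.
For fixed $\eps$, with valuations compared at unit cost, the process takes
polylogarithmic parallel time and nearly linear work. In particular, for the
marriage problem with $n$ men, $n$ women and arbitrary preference lists, a
matching in which $\eps n$ agents cover all blocking pairs can be found in NC.
The bound on rounds extends to markets in which one side has substitutable
choice functions obeying the law of aggregate demand.
\end{abstract}
\begin{center}
\textbf{Keywords:} stable matching, increasing valuations, salary adjustment,
near-feasibility, parallel algorithm
\end{center}

\section{Introduction}
The marriage model of Gale and Shapley \cite{GS} and the assignment game of
Shapley and Shubik \cite{SS} are the two basic models of a two-sided market.
Crawford and Knoer \cite{CK} and Kelso and Crawford \cite{KC} connected them by
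a process in which salaries move one step after each rejection. Ali and Farooq
\cite{AF} treated bounded integer salaries with linear valuations. Ali and Ali
\cite{AA} allowed quotas and arbitrary increasing valuations, proved that a
pairwise stable outcome exists, and asked for a polynomial time algorithm and
for a many-to-many version. Their termination argument counts salary
reductions, so its bound grows with the number of salary levels.

In a market all agents can act at the same time. We therefore ask how many
\emph{rounds} of offers are needed. The question is already difficult without
salaries. Finding a stable marriage is complete for the class CC of comparator
circuit problems \cite{MS,CFL}, which is conjectured not to be contained in NC,
the class of problems solvable in polylogarithmic parallel time with polynomial
work. The parallel algorithm of Feder, Megiddo and Plotkin \cite{FMP} takes
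roughly the square root of the total length of the preference lists.

Fast algorithms are known if some blocking pairs are tolerated. Flor\'een,
Kaski, Polishchuk and Suomela \cite{FKPS} truncate deferred acceptance and
leave at most $\eps$ blocking pairs per matched pair. Their number of rounds is
polynomial in the length of a preference list. Ostrovsky and Rosenbaum
\cite{OR} use polylogarithmically many rounds, and Chang and Chatterjee
\cite{CC} a constant number with shared randomness. These two papers allow an
$\eps$ fraction of \emph{all acceptable pairs} to block. With complete lists
this permits every agent to belong to $\eps n$ blocking pairs.

We ask for exact stability with slightly changed quotas. This is
near-feasibility in the sense of Nguyen and Vohra \cite{NV}, with the changes
measured by the sum of their absolute values. Let $d$ bound the number of
candidates of a firm, let $N$ bound the number of salary levels of a pair, and
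let $Q$ be the total quota of the firms. Our main result, Theorems
\ref{correct} and \ref{time}, is the following.
\begin{quote}
\emph{In the model of \cite{AA}, and in its many-to-many version,
$O(\eps^{-4}\log^7(2dN))$ rounds suffice to reach an outcome that is pairwise
stable for quotas $\mu'$ with $\sum_j|\mu'(j)-\mu(j)|\le\eps Q$.}
\end{quote}
The process is deterministic. It uses a coordinator who only adds up numbers
reported by the firms. Truncated deferred acceptance gives the same guarantee
in $O(dN/\eps)$ rounds, so the dependence on both $d$ and $N$ improves
exponentially. For fixed $\eps$ we obtain an NC algorithm for a marriage in
which at most $\eps n$ agents cover all blocking pairs. We know of no earlier
polylogarithmic bound on parallel time for this guarantee, even without
salaries.

Taking $\eps<1/Q$ gives an exactly stable outcome in polynomial time, as asked
in \cite{AA}. We regard this as a by-product. Closely related results are the
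polynomial query bound of Aziz \cite{Az} for assignment with nonlinear
utilities, and the algorithms for fixed points of $\ell_1$-contractions in
\cite{HLSW,L1}. The bounds in those papers are polynomial in the number of
variables, whereas our number of rounds does not depend on the number of firms.

The idea is as follows. Each firm searches for its hiring cutoff as though its
excess demand were an unreliable answer in a binary search. The searches need
not converge. We show, however, that the medians of the cutoffs tried have a
useful property: the market can be nearly cleared with all cutoffs below these
medians, and also with all cutoffs above them, up to one step and a few
exceptional firms. We keep the smaller of the two ranges and repeat.

Several ingredients are borrowed. Stable outcomes are described by cutoffs as
in Azevedo and Leshno \cite{AL}. Search by weighted medians goes back to
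Horstein \cite{Ho}, and we use the standard analysis of multiplicative weights
\cite{AHK}. Inequality \eqref{basic} is a form of the principle of Crandall and
Tartar \cite{CT} relating order preservation to $\ell_1$-nonexpansiveness.
Cutting all lists at a common quantile is suggested by the rounding of Teo and
Sethuraman \cite{TS}. The last step of the algorithm is the truncation of
\cite{FKPS}.

Section 2 gives the model and Section 3 the offers and replies. Stability is
defined in Section 4. The algorithm is stated in Section 5 and analysed in
Section 6. Sections 7 and 8 contain open problems and remarks.

\section{The Mathematical Model}
There are finite disjoint sets $W$ of workers and $F$ of firms, and a set
$E\subseteq W\times F$ of possible pairs. Every agent belongs to some pair.
Firm $j$ has an integer quota $\mu(j)$ with $1\le\mu(j)\le|W|$, and worker $i$
has an integer quota $\nu(i)$ with $1\le\nu(i)\le|F|$. The model of \cite{AA}
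is the case $\nu\equiv1$.

The salary of $(i,j)\in E$ is an integer between given integer bounds
$a_{ij}\le b_{ij}$. At salary $z$ the job is worth $f_{ij}(z)$ to the worker
and $f_{ji}(-z)$ to the firm, where $f_{ij},f_{ji}:\ZZ\to\RR$ are strictly
increasing. Let $d$ be the largest number of pairs containing one firm, and put
\[
N=\max_{(i,j)\in E}(b_{ij}-a_{ij}+1),\qquad Q=\sum_{j\in F}\mu(j).
\]
The marriage model is the case $N=1$ with all quotas equal to $1$.

For $v\in\RR^F$ and $A\subseteq F$ we write $v[A]=\sum_{j\in A}v_j$ and
$\|v\|=\sum_{j\in F}|v_j|$. For real $t$ we write $t^+=\max\{t,0\}$ and
$t^-=\max\{-t,0\}$.

\section{The Firm-Worker Offer Mechanism}\label{offers}
A \emph{contract} is a triple $(i,j,z)$ with $(i,j)\in E$ and $z$ an integer in
$[a_{ij},b_{ij}]$. It is \emph{acceptable} if $f_{ij}(z)\ge0$ and
$f_{ji}(-z)\ge0$. Firm $j$ lists its $n_j$ acceptable contracts in order of
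decreasing $f_{ji}(-z)$. Worker $i$ ranks her acceptable contracts by
$f_{ij}(z)$. Ties are broken by the index of the partner, and ``better'' refers
to the resulting strict order. Of two contracts of the same pair, the later one
on the firm's list is better for the worker.

A \emph{cutoff vector} is an $x\in\ZZ^F$ with $0\le x_j\le n_j$. The
\emph{offer of $j$ to $i$ at $x$} is the last contract involving $i$ among the
first $x_j$ on the list of $j$, if there is one. Worker $i$ \emph{picks} her
$\nu(i)$ best offers, or all of them if she has fewer. Let $h_j(x)$ be the
number of workers who pick $j$, and let
\[
g_j(x)=h_j(x)-\mu(j).
\]

If workers have similar preferences, one firm may attract all of them, and the
other firms then learn very little. To prevent this we allow partial offers.
Let $\ell\le x$ be cutoff vectors and give each firm an \emph{intensity}
$\alpha_j\in(0,1]$. The offer of $j$ to $i$ at $\ell$, if any, is
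\emph{standing}. The offer at $x$ is a \emph{trial} offer if its position on
the list exceeds $\ell_j$. A trial offer has size $\alpha_j$. A standing offer
has size $1-\alpha_j$ if the same pair has a trial offer, and size $1$
otherwise.

Worker $i$ \emph{replies} by distributing up to $\nu(i)$ units. She goes
through her standing and trial offers from best to worst and fills each up to
its size, until her units or her offers run out. Let $H_j$ be the total amount
given to firm $j$, and let $H^*_j$ be the part given to trial offers. If all
intensities equal $1$, then $H=h(x)$.

In one \emph{round} all firms send their offers and all workers reply. A
coordinator then computes a constant number of sums over the firms and announces
a constant number of bits.

\section{Outcome and Near-Feasible Stability}\label{stab}
Let $\mu'$ be a vector of nonnegative integer quotas for the firms. An
\emph{outcome for $\mu'$} is a set $X\subseteq E$ with integer salaries
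$p_{ij}\in[a_{ij},b_{ij}]$ for $(i,j)\in X$, in which worker $i$ has at most
$\nu(i)$ partners and firm $j$ has at most $\mu'(j)$. An agent whose quota is
met is \emph{full}. Put
\[
q_i=\min_{j:(i,j)\in X}f_{ij}(p_{ij}),\qquad
r_j=\min_{i:(i,j)\in X}f_{ji}(-p_{ij})
\]
for full agents, and $q_i=0$, $r_j=0$ for the others. A firm with quota $0$ has
$r_j=+\infty$.

\subsection{Pairwise Stability}
A pair $(i,j)\in E\setminus X$ \emph{blocks} if $f_{ij}(\theta)>q_i$ and
$f_{ji}(-\theta)>r_j$ for some integer $\theta\in[a_{ij},b_{ij}]$. The outcome
is \emph{pairwise stable for $\mu'$} if
\begin{description}
\item[(ps1)] $(i,j,p_{ij})$ is acceptable for every $(i,j)\in X$, and
\item[(ps2)] no pair blocks.
\end{description}
It is \emph{$\eps$-feasible and stable} if it is pairwise stable for some
$\mu'$ with $\|\mu'-\mu\|\le\eps Q$. The quotas of workers, the salary bounds
and the valuations are not relaxed.

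The contracts picked at $x$ form the \emph{outcome of $x$}. The \emph{error} of
$x$ is
\begin{equation}\label{err}
e(x)=\sum_{j\in F}g_j(x)^+ +\sum_{j:\,x_j<n_j}g_j(x)^-.
\end{equation}
It counts excess hires, and vacancies at firms that have not reached the end of
their lists.

\section{Finding a Near-Feasible Stable Outcome}
A \emph{box} $I=[\ell,u]$ is the set of cutoff vectors $x$ with
$\ell\le x\le u$. Within a box, a firm cannot respond to a shortage at $u_j$ or
to a surplus at $\ell_j$. For an integer $k\in[\ell_j,u_j]$ and a real $t$,
define
\[
\sigma_j(k,t)=
\begin{cases}
t&\text{if $k=u_j$ and $t<0$, or if $k=\ell_j$ and $t>0$,}\\
0&\text{otherwise.}
\end{cases}
\]
For all real $t,t'$ we have
\begin{equation}\label{sig}
k<k'\quad\Longrightarrow\quad \sigma_j(k,t)\ge0\ge\sigma_j(k',t').
\end{equation}
The \emph{slack} and the \emph{residual} of $x\in I$ are the vectors given by
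\[
\sigma^I_j(x)=\sigma_j(x_j,g_j(x)),\qquad \rho^I(x)=g(x)-\sigma^I(x).
\]
We say that $x$ \emph{solves} $I$ if $\rho^I(x)=0$.

Fix $\eps\in(0,1]$. Let $L$ be the least positive integer with $2^L>n_j$ for
all $j$. Since $n_j\le dN$, we have $L=O(\log(2dN))$. Put
\begin{equation}\label{par}
\delta=\frac1{\lceil42L/\eps\rceil},\qquad K=\frac4\delta,\qquad
\eta=\frac{\delta^2}{32},\qquad T=\frac{128L}{\delta^3}.
\end{equation}
The algorithm has $L$ stages. A stage consists of $T$ trials, after which the
box is cut.

\subsection*{Halving Algorithm}
\begin{description}
\item STEP[0]: Set $\ell_j=0$ and $u_j=n_j$. No firm is marked. Perform
STEP[1]--STEP[3] $L$ times and then go to STEP[4].

\item STEP[1]: Each firm $j$ gives weight $1$ to every integer in
$[\ell_j,u_j]$.

\item STEP[2]: For $t=1,\dots,T$ do the following.
\begin{description}
\item (a) Firm $j$ chooses a weighted median $x^t_j$. Thus the integers below
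$x_j^t$ carry at most half of its total weight, and so do those above.

\item (b) Set every $\alpha_j=2^{-L}$. Collect the replies for
$\ell,x^t,\alpha$. Call $j$ \emph{active} if $\alpha_j<1$ and
$H^*_j\le K\mu(j)/2$. While the active firms have total quota more than
$\delta Q$, double their intensities and collect the replies again.

\item (c) Using the last replies, put
\begin{align*}
Z^t&=\{j\mid x^t_j>\ell_j,\text{ and either }\alpha_j<1
        \text{ or }H_j>K\mu(j)\},\\
\gamma^t_j&=\begin{cases}
\min\{H_j,K\mu(j)\}-\mu(j)&\text{if }j\in Z^t,\\
H_j-\mu(j)&\text{otherwise,}\end{cases}\\
s^t_j&=\gamma^t_j-\sigma_j(x^t_j,\gamma^t_j).
\end{align*}

\item (d) The \emph{signal} $s^t_j$ favours the integers below $x^t_j$ if it is
positive, and those above $x^t_j$ if it is negative. Firm $j$ multiplies the
weights of favoured integers by $1+\eta|s^t_j|/\mu(j)$ and all its other
weights by $1-\eta|s^t_j|/\mu(j)$.
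\end{description}

\item STEP[3]: Mark every firm that lies in $Z^t$ for more than $T/4$ values of
$t$. Marks are permanent. Choose a median $m_j$ among $x^1_j,\dots,x^T_j$, and
put
\[
u'_j=\min\{u_j,m_j+1\},\qquad
\ell'_j=\begin{cases}\ell_j&\text{if $j$ is marked,}\\
\max\{\ell_j,m_j-1\}&\text{otherwise.}\end{cases}
\]
The \emph{width} of a box $[\ell,u]$ is the sum of $\mu(j)(u_j-\ell_j)$ over
the unmarked firms. Replace the box by whichever of $[\ell,u']$ and $[\ell',u]$
has smaller width, taking the first in a tie.

\item STEP[4]: Set $x=\ell$. Call $j$ \emph{short} if it is unmarked,
$g_j(x)<0$ and $x_j<u_j$. While the short firms have total quota more than
$\delta Q$, raise each of their cutoffs by $1$. Output the outcome of $x$.
\end{description}

\section{The Main Results}
The first four lemmas concern cutoffs and boxes. The next two describe one
stage of the algorithm. They lead to Lemma \ref{half}, the central step, which
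says that both boxes in STEP[3] are safe to keep.

\begin{lemma}\label{cut}
The outcome of a cutoff vector $x$ is pairwise stable for quotas $\mu'$ with
$\|\mu'-\mu\|=e(x)$. Every firm whose quota is changed is full.
\end{lemma}
\begin{proof}
Put $\mu'(j)=\mu(j)$ if $x_j=n_j$ and $h_j(x)\le\mu(j)$. Otherwise put
$\mu'(j)=h_j(x)$. All assertions except (ps2) are immediate.

Suppose that $(i,j)$ blocks at salary $\theta$. Since $q_i,r_j\ge0$, the
contract $(i,j,\theta)$ is acceptable. If it is among the first $x_j$ on the
list of $j$, then $i$ declined an offer worth at least $f_{ij}(\theta)$. Hence
she is full and $q_i\ge f_{ij}(\theta)$. Otherwise $x_j<n_j$, so $j$ is full
and all its contracts precede $(i,j,\theta)$. Hence $r_j\ge f_{ji}(-\theta)$.
Both cases contradict blocking.
\end{proof}

\begin{lemma}\label{compare}
Let $x,y\ge\ell$ be cutoff vectors, and let $H,H^*$ come from the replies for
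$\ell,x,\alpha$. Let $Z\subseteq F$ contain every $j$ with $x_j>\ell_j$ and
$\alpha_j<1$, and put $Z'=\{j\in Z\mid y_j>\ell_j\}$. Let $(A,B)$ be a
partition of $F$ with $x\le y$ on $A$ and $x\ge y$ on $B$. Then
\begin{align}
H[A]&\le h(y)[A]+h(y)[Z'],\label{cA}\\
h(y)[B\setminus Z]&\le H[B\setminus Z]+H^*[B\cap Z].\label{cB}
\end{align}
In particular,
\begin{equation}\label{basic}
g(x)[A]\le g(y)[A]\qquad\text{and}\qquad g(x)[B]\ge g(y)[B].
\end{equation}
\end{lemma}
\begin{proof}
We prove \eqref{cA} and \eqref{cB} for the contribution of one worker $i$. Let
$C$ be the set of firms she picks at $y$, and let $c_k$ be her offer at $y$
from $k\in C$. Her reply gives at most one unit to each firm. We use the
following fact.
\begin{quote}
$(*)$ If $k\in(C\cap B)\setminus Z'$, the standing and trial offers of $k$ that
are at least as good as $c_k$ have total size $1$.
\end{quote}
Indeed, if $y_k=\ell_k$, then $c_k$ is the standing offer, and a trial offer is
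better still. If $y_k>\ell_k$, then $k\notin Z$ and $x_k\ge y_k>\ell_k$. Thus
$\alpha_k=1$, and the offer at $x$ has size $1$.

If the reply gives nothing to $A\setminus C$, it gives at most $|C\cap A|$ to
$A$. Otherwise it gives a positive amount to an offer $o$ from some
$j\in A\setminus C$. Since $y_j\ge x_j$, at $y$ she declines an offer at least
as good as $o$. So $|C|=\nu(i)$ and every $c_k$ is better than $o$. By $(*)$,
each firm in $(C\cap B)\setminus Z'$ receives a whole unit. At most
$|C\cap A|+|C\cap Z'|$ remains for $A$. This proves \eqref{cA}.

If each firm in $(C\cap B)\setminus Z$ receives a whole unit, \eqref{cB} holds
for $i$. Otherwise let $k$ be one that does not. By $(*)$, all $\nu(i)$ units
go to offers at least as good as $c_k$. Consider such an offer which is either
standing or made by a firm in $A$. It is among the first $y_j$ contracts of its
firm $j$. The offer of $j$ at $y$ is therefore at least as good as $c_k$, and
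$j\in C$. Hence offers from $A$ and standing offers from $B\cap Z$ together
receive at most $|C\cap(A\cup Z)|$. The remaining amount is at least
$|(C\cap B)\setminus Z|$, and it is counted on the right side of \eqref{cB}.

For \eqref{basic}, take $\alpha\equiv1$ and $Z=\emptyset$.
\end{proof}

\begin{lemma}\label{raise}
Start at $x=\ell$ in a box $I=[\ell,u]$. Repeatedly raise by $1$ the cutoffs of
some firms with $g_j(x)<0$ and $x_j<u_j$. Then $\rho^I(x)\le0$ throughout.
Consequently every box has a solution.
\end{lemma}
\begin{proof}
Offers only improve. So a worker who picks $j$ after a step, and whose offer
from $j$ did not change, also picked $j$ before the step. Raising $x_j$ changes
the offer of $j$ to just one worker. Thus $h_j$ grows by at most $1$ if $x_j$
is raised, and does not grow otherwise. By induction, $x_j>\ell_j$ implies
$g_j(x)\le0$, which gives $\rho^I(x)\le0$. If we continue until no cutoff can
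be raised, the residual is zero.
\end{proof}

The next lemma ensures that the losses of successive stages are added and not
multiplied.

\begin{lemma}\label{transfer}
If $y$ solves $I=[\ell,u]$ and $x\in I$, then $e(x)\le e(y)+2\|\rho^I(x)\|$.
\end{lemma}
\begin{proof}
Write $\rho=\rho^I(x)$ and $v=\sigma^I(x)-\sigma^I(y)$, so that
$g(x)-g(y)=\rho+v$. Let $A$ consist of the firms with $x_j<y_j$ and those with
$x_j=y_j$ and $v_j\ge0$. Let $B=F\setminus A$. By \eqref{sig}, $v\ge0$ on $A$
and $v\le0$ on $B$. Hence \eqref{basic} gives
\[
\|v\|=v[A]-v[B]\le-\rho[A]+\rho[B]\le\|\rho\|.
\]
Put $\phi_j(t)=t^+$ if $u_j=n_j$, and $\phi_j(t)=|t|$ otherwise. A firm with
nonzero slack contributes exactly $\phi_j$ of its slack to \eqref{err}, because
negative slack occurs only at $u_j$. A firm with zero slack contributes at most
the absolute value of its residual. Therefore
\[
e(y)=\sum_j\phi_j(\sigma^I_j(y)),\qquad
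e(x)\le\|\rho\|+\sum_j\phi_j(\sigma^I_j(x)).
\]
Each $\phi_j$ is $1$-Lipschitz, so $e(x)\le e(y)+\|\rho\|+\|v\|$.
\end{proof}

\begin{lemma}\label{ration}
STEP[2](b) takes at most $L/\delta+1$ rounds, and $H^*_j\le K\mu(j)$ holds for
all $j$ throughout it.
\end{lemma}
\begin{proof}
A firm doubles its intensity at most $L$ times. After every round but the last,
firms of total quota more than $\delta Q$ do so. This bounds the number of
rounds.

Initially $H^*_j\le n_j2^{-L}<1$. Worker $i$ gives a trial offer from $j$ the
amount $\min\{\alpha_j,(\nu(i)-S)^+\}$, where $S$ is the total size of her
better offers. Raising an intensity either adds size to an offer or moves size
to a better offer, so $S$ cannot decrease. Thus $H^*_j$ does not grow if
$\alpha_j$ is unchanged, and at most doubles if $\alpha_j$ is doubled. The
latter happens only when $H^*_j\le K\mu(j)/2$.
\end{proof}

\begin{lemma}\label{signals}
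Fix a stage, a firm $j$ and an integer $k\in[\ell_j,u_j]$. Let $P$ be the set
of trials $t$ with $x^t_j<k$, or with $x^t_j=k$ and $s^t_j>0$. Then
\begin{equation}\label{reg}
\sum_{t\in P}s^t_j\ge-\delta T\mu(j),\qquad
\sum_{t\notin P}s^t_j\le\delta T\mu(j).
\end{equation}
Moreover, in every stage
\begin{equation}\label{Z}
\sum_{t=1}^T\mu[Z^t]\le2\delta TQ.
\end{equation}
\end{lemma}
\begin{proof}
Put $\xi_t=s^t_j/\mu(j)$. A positive signal requires $x^t_j>\ell_j$, and a
negative signal requires $x^t_j<u_j$. It follows from STEP[2](c) that
$-1\le\xi_t\le K-1$.

Trial $t$ multiplies the weight of $k$ by $1-\eta\xi_t$ if $t\in P$, and by
$1+\eta\xi_t$ otherwise. Define
\[
G(k)=\sum_{t\notin P}\xi_t-\sum_{t\in P}\xi_t,\qquad
R=\max_{\ell_j\le k\le u_j}G(k),
\]
where $P$ depends on $k$. The restrictions on the signs give
\begin{equation}\label{ends}
G(\ell_j)=\sum_t\xi_t=-G(u_j).
\end{equation}
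In particular $R\ge0$, and $\sum_t\xi_t^+\le R+\sum_t\xi_t^-\le R+T$.

The favoured integers carry at most half of the weight, so the total weight
never increases. Every weight is therefore at most $2^L$. We have
$\eta|\xi_t|\le\eta K=\delta/8$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$.
Taking the logarithm of the final weight of a maximizer of $G$, we get
\[
R\le\frac L\eta+\eta\sum_t\xi_t^2
 \le\frac L\eta+\eta K(R+2T)
 =\frac{\delta T}2+\frac{\delta R}8.
\]
Thus $R\le\delta T$. By \eqref{ends},
\[
-2\sum_{t\in P}\xi_t=G(k)+G(u_j),\qquad
2\sum_{t\notin P}\xi_t=G(k)+G(\ell_j).
\]
Both right sides are at most $2\delta T$, which proves \eqref{reg}.

Suppose that $j\in Z^t$ is not active at the end of STEP[2](b). Then
$H_j>K\mu(j)/2$ and $x^t_j>\ell_j$, so $\xi_t>2/\delta-1$. For a given firm the
number of such trials is at most $(1+\delta)T/(2/\delta-1)\le\delta T$. In each
trial the firms that remain active have total quota at most $\delta Q$. Adding
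these two contributions proves \eqref{Z}.
\end{proof}

\begin{lemma}\label{half}
Let $I=[\ell,u]$ be the box at the start of a stage. If $y$ solves either of
the boxes $[\ell,u']$ and $[\ell',u]$ of STEP[3], then
$\|\rho^I(y)\|\le12\delta Q$.
\end{lemma}
\begin{proof}
All slacks in this proof refer to $I$. Put $\rho=\rho^I(y)$ and
\[
v^t_j=\sigma_j(x^t_j,\gamma^t_j)-\sigma^I_j(y),\qquad\text{so that}\qquad
\gamma^t-g(y)=s^t-\rho+v^t.
\]
For each $t$ define a partition $(A^t,B^t)$ of $F$. Put $j$ in $A^t$ if
$x^t_j<y_j$, and in $B^t$ if $x^t_j>y_j$. When $x^t_j=y_j$, put $j$ in $A^t$ if
$s^t_j>0$, and in $B^t$ if $s^t_j<0$. In the remaining case put $j$ in $A^t$
exactly when $v^t_j\ge0$.

We claim that $v^t\ge0$ on $A^t$ and $v^t\le0$ on $B^t$. For $x^t_j\ne y_j$
this is \eqref{sig}. If $x^t_j=y_j$ and $s^t_j>0$, then
$\sigma_j(x^t_j,\gamma^t_j)=0$ and $y_j>\ell_j$, so $v^t_j\ge0$. The case
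$s^t_j<0$ is symmetric, and the case $s^t_j=0$ holds by construction. Hence
\begin{equation}\label{drop}
s^t-\rho\le\gamma^t-g(y)\ \text{ on }A^t,\qquad
s^t-\rho\ge\gamma^t-g(y)\ \text{ on }B^t.
\end{equation}
Apart from trials with zero signal, $\{t\mid j\in A^t\}$ is the set $P$ of
Lemma \ref{signals} for $k=y_j$. Summing \eqref{reg} over the firms gives
\begin{equation}\label{sum}
\sum_ts^t[A^t]\ge-\delta TQ,\qquad \sum_ts^t[B^t]\le\delta TQ.
\end{equation}

\emph{Suppose that $y$ solves $[\ell,u']$.} Then $y_j>\ell_j$ implies
$h_j(y)\le\mu(j)$, and so $\rho\le0$. Since $\gamma^t\le H-\mu$, inequality
\eqref{cA} with $Z=Z^t$ gives $\gamma^t[A^t]\le g(y)[A^t]+\mu[Z^t]$. By
\eqref{drop},
\[
-\rho[A^t]\le-s^t[A^t]+\mu[Z^t].
\]
If $\rho_j<0$, then $y_j=u'_j<u_j$, so $y_j=m_j+1$. Such a firm lies in $A^t$
in at least $T/2$ trials. Summing over $t$ and using \eqref{sum} and \eqref{Z},
we obtain $T\|\rho\|/2\le3\delta TQ$.

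\emph{Suppose that $y$ solves $[\ell',u]$.} Then $\rho\ge0$. Outside $Z^t$ we
have $H_j=\gamma^t_j+\mu(j)$. On $Z^t$, Lemma \ref{ration} gives
$H^*_j\le\gamma^t_j+\mu(j)$. Also $\gamma^t_j\le s^t_j$ on $Z^t$, because
$x^t_j>\ell_j$ there. Thus \eqref{cB} gives
\[
g(y)[B^t\setminus Z^t]\le
\gamma^t[B^t\setminus Z^t]+s^t[B^t\cap Z^t]+\mu[Z^t].
\]
By \eqref{drop},
\[
\rho[B^t\setminus Z^t]\le s^t[B^t]+\mu[Z^t].
\]
If $\rho_j>0$, then $y_j=\ell'_j>\ell_j$, so $j$ is unmarked and $y_j=m_j-1$.
Such a firm lies in $B^t$ in at least $T/2$ trials and in $Z^t$ in at most
$T/4$. Summing over $t$ as before, we obtain $T\|\rho\|/4\le3\delta TQ$.
\end{proof}

\begin{theorem}\label{correct}
For every market of Section 2 and every $\eps\in(0,1]$, the output of the
Halving Algorithm is $\eps$-feasible and stable.
\end{theorem}
\begin{proof}
Let $I_0\supseteq I_1\supseteq\dots\supseteq I_L$ be the successive boxes. By
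Lemma \ref{raise}, each $I_k$ has a solution $y^k$. These solutions are used
only in the proof. A firm with cutoff $0$ has no surplus, so $e(y^0)=0$. Lemmas
\ref{transfer} and \ref{half} give
\[
e(y^{k+1})\le e(y^k)+2\|\rho^{I_k}(y^{k+1})\|\le e(y^k)+24\delta Q.
\]
Hence $e(y^L)\le24L\delta Q$.

By \eqref{Z}, the firms marked in one stage have total quota at most
$8\delta Q$. Let $x$ be the final vector of STEP[4]. By Lemma \ref{raise},
$-\mu\le\rho^{I_L}(x)\le0$, and the residual is nonzero only at marked or short
firms. Therefore $\|\rho^{I_L}(x)\|\le(8L+1)\delta Q$. One more use of Lemma
\ref{transfer} gives
\[
e(x)\le24L\delta Q+2(8L+1)\delta Q\le42L\delta Q\le\eps Q.
\]
Now apply Lemma \ref{cut}.
\end{proof}

For running times we use a parallel random access machine. A comparison of two
valuations of one agent, a comparison of a valuation with $0$, and an
arithmetic operation on salaries each count as one step. Work is the total
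number of steps.

\begin{theorem}\label{time}
The Halving Algorithm stops after $O(\eps^{-4}\log^7(2dN))$ rounds. With
$\Lambda=\eps^{-1}\log(2|E|N)$, it can be carried out deterministically in
parallel time $\Lambda^{O(1)}$ with work $|E|\Lambda^{O(1)}$.
\end{theorem}
\begin{proof}
For an unmarked firm, $(u'_j-\ell_j)+(u_j-\ell'_j)\le u_j-\ell_j+2$. Marking
firms cannot increase the width. A stage therefore turns a box of width $w$
into one of width at most $w/2+Q$. The initial width is at most $2^LQ$, so the
final width is at most $3Q$. Every round of STEP[4] but the last increases
$\sum_j\mu(j)x_j$ by more than $\delta Q$. Hence STEP[4] takes at most
$3/\delta+1$ rounds. By Lemma \ref{ration} and \eqref{par}, the total number of
rounds is at most
\[
LT(L/\delta+1)+3/\delta+1=O(L^3/\delta^4)=O(L^7/\eps^4).
\]

The lists of contracts are never written out. The acceptable salaries of a pair
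form an interval, found by binary search. So the list of firm $j$ is the merger
of one sorted sequence for each of its pairs. To find the $k$th entry, keep an
interval of candidates in each sequence. Take the middle entries of these
intervals, and let the pivot be their median, weighted by the lengths of the
intervals. Find the rank of the pivot by binary search in all sequences at
once. Either the pivot is the $k$th entry, or at least a quarter of the
candidates can be discarded. After $O(L)$ repetitions the entry is found, and
one more binary search for each pair gives the offers at cutoff $k$.

A reply is computed by sorting and prefix sums, and all its amounts are
multiples of $2^{-L}$. The weights of a firm form a step function with at most
$T+1$ steps, whose values are rationals of $\Lambda^{O(1)}$ bits. They can be
updated, and their median found, in $\Lambda^{O(1)}$ steps. Sorting and sums
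take polylogarithmic parallel time and nearly linear work. Thus each round
meets the stated bounds, and there are $\Lambda^{O(1)}$ rounds.
\end{proof}

\begin{corollary}\label{cover}
Within the same time and work one can find an outcome for the original quotas
which satisfies (ps1), together with a set of at most $\eps Q$ agents that
meets every blocking pair. In particular, for fixed $\eps>0$ and the marriage
problem with $n$ men and $n$ women, a matching in which at most $\eps n$ agents
cover all blocking pairs can be found in NC.
\end{corollary}
\begin{proof}
Take the output and the quotas $\mu'$ of Lemma \ref{cut}. Each firm with
$\mu'(j)>\mu(j)$ dismisses $\mu'(j)-\mu(j)$ workers. Call the dismissed
workers, and the firms with $\mu'(j)<\mu(j)$, exceptional. There are at most
$\|\mu'-\mu\|$ of them. Every other worker keeps her jobs and her value $q_i$.
For every other firm, $r_j$ does not decrease. A blocking pair with no
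exceptional member would therefore have blocked the output.
\end{proof}

Finally we allow more general preferences on the side that replies. Let worker
$i$ have a choice function $C_i$, where $C_i(Y)\subseteq Y$ contains at most
one contract with each firm. Assume that for $Y\subseteq Y'$,
\begin{equation}\label{sub}
C_i(Y')\cap Y\subseteq C_i(Y),\qquad |C_i(Y)|\le|C_i(Y')|.
\end{equation}
These are substitutability and the law of aggregate demand \cite{HM}. Firms are
as before, and list all contracts with $f_{ji}(-z)\ge0$. Consider a set $X$ of
listed contracts which respects the firms' quotas, and let $X_i$ be the
contracts of $i$ in $X$. Call $X$ pairwise stable if $C_i(X_i)=X_i$ for all
$i$, and no contract $c=(i,j,\theta)\notin X$ has both
$c\in C_i(X_i\cup\{c\})$ and $f_{ji}(-\theta)>r_j$.

\begin{theorem}\label{general}
Under \eqref{sub}, a deterministic process reaches an $\eps$-feasible and
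stable outcome in $O(\eps^{-4}\log^7(2dN))$ rounds. Here no bound is claimed on
the time a worker needs to compute her reply.
\end{theorem}
\begin{proof}
At $x$, worker $i$ applies $C_i$ to all her contracts among the first $x_j$ of
each firm $j$. This defines $h(x)$. For her reply she considers a random set
$V$. It contains her contracts among the first $\ell_j$ of each firm.
Independently for each $j$, with probability $\alpha_j$ it also contains all
her contracts in positions $\ell_j+1,\dots,x_j$, the trial contracts. She
reports to $j$ the probability that $C_i(V)$ has a contract with $j$, and the
probability that it has a trial contract with $j$. Summing over workers gives
$H_j$ and $H^*_j$. The preferences of workers entered the analysis of error and
rounds only in Lemmas \ref{cut}, \ref{compare}, \ref{raise} and \ref{ration}.
We check these.

By \eqref{sub}, $C_i(Y')\subseteq Y\subseteq Y'$ implies $C_i(Y)=C_i(Y')$. So
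$C_i(X_i)=X_i$, and a contract declined at $x$ cannot block. This gives Lemma
\ref{cut}. The proof of Lemma \ref{raise} applies by substitutability. The
probability of choosing a trial contract with $j$ is $\alpha_j$ times a
conditional probability which, by substitutability, does not increase with the
other intensities. This gives Lemma \ref{ration}.

For Lemma \ref{compare}, fix $i$ and a possible value of $V$. Let $Y$ be her
available contracts at $y$, and put $D=C_i(V\cup Y)$. By \eqref{sub},
$D\cap V\subseteq C_i(V)$ and $D\cap Y\subseteq C_i(Y)$. A subscript will
denote restriction to a set of firms. We have $V_A\subseteq Y$ and
$Y_{B\setminus Z'}\subseteq V$. Split $D$ into $D_A$, $D_B\cap V$ and
$D_B\setminus V$. Then
\[
|C_i(V)|\le|D|\le|C_i(Y)_A|+|C_i(V)_B|+|C_i(Y)_{Z'}|.
\]
Subtracting $|C_i(V)_B|$, taking expectations and summing over $i$ gives
\eqref{cA}. Next split $D$ into $D_{B\setminus Z}$, $D_{A\cup Z}\cap Y$ and the
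rest. The rest consists of trial contracts in $C_i(V)_{B\cap Z}$. If
$C_i(V)_{B\cap Z}$ has $\tau$ trial contracts, then
\[
|C_i(Y)|\le|D|\le|C_i(V)_{B\setminus Z}|+|C_i(Y)_{A\cup Z}|+\tau.
\]
Subtracting $|C_i(Y)_{A\cup Z}|$ gives \eqref{cB} in the same way.
\end{proof}

\section{Open Problems}
\begin{itemize}
\item The exponents and constants in Theorem \ref{time} are large. Do
$O(\log(2dN))$ rounds suffice for every fixed $\eps$?

\item The error is measured against the total quota. Can it be bounded by
$\eps$ times the number of jobs filled, in every market?

\item Our output need not be worker-optimal for the changed quotas. Can this be
ensured in polylogarithmically many rounds?
\end{itemize}

\section{Concluding Remarks}
A job market with arbitrary increasing valuations can be brought to
near-feasible stability in a number of rounds polylogarithmic in the numbers of
candidates and salary levels. We add three remarks.
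\begin{enumerate}
\item A polynomially small relative error would put exact stable marriage in
NC. Suppose that an NC algorithm achieves $\|\mu'-\mu\|\le Q^{1-c}$ for a
constant $c\in(0,1)$. Apply it to $k=\lceil n^{1/c}\rceil$ disjoint copies of a
marriage market with $n\ge2$ agents on each side. Since $(kn)^{1-c}<k$, some
copy keeps all its quotas and is solved exactly.

\item Some dependence on $\log N$ is needed when replies are short. Take one
firm with quota $1$, two workers and salaries $0,\dots,N-1$. Let
$f_{ji}(-z)=N-z$ and $f_{ij}(z)=z-c$, where the integer $c\in[0,N-2]$ is known
only to the workers. For $\eps<1$ the quota cannot change, and every stable
outcome has salary $c$ or $c+1$. A deterministic process whose replies have a
bounded number of bits thus needs $\Omega(\log N)$ rounds.

\item The two sides can be exchanged, in which case the quota changes fall on
the workers. In that form Theorem \ref{general} applies to job markets with
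salaries in which the firms have substitutable choice functions obeying the law
of aggregate demand, as in \cite{HM}.
\end{enumerate}

\end{document}
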